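# Pricing Bridges When Clients Have Few Choices: Exact Approximation Thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract:** An operator puts non-negative tariffs on some arcs of a network, and every client then takes a cheapest route. In the river tariff pricing problem, a route contains at most one tariff arc. This problem is known to be APX-hard when every client chooses between two tariff arcs. We determine its exact approximability for every fixed bound $\Delta\ge2$ on the number of tariff arcs per client. The ratio $\Delta^\Delta/(\Delta-1)^{\Delta-1}$ is attainable in polynomial time, and no smaller constant is, unless P = NP. This is one case of a classification. For every fixed finite set of patterns that the clients' route lists may follow, with arbitrary fixed costs, the threshold is the reciprocal of the value of an explicit zero-sum game. Single-minded clients with bundles of size at most $\Delta$ have the same threshold as the river problem; for $\Delta=2$, their threshold of 4 was known under the Unique Games Conjecture. In general networks with at most $\Delta$ usable tariff arcs per client, the threshold is exactly $2^{\Delta-1}$ times larger. Finally, if all $n$ clients must be served, the river problem is NP-hard to approximate within $n^{1-\varepsilon}$, already for $\Delta=2$.

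## 1. INTRODUCTION

In network pricing, an operator owns some arcs of a network and announces a tariff for each of them. Each client responds by choosing a cheapest path, possibly one that avoids the operator altogether. The operator wants to maximize her revenue. Her difficulty is that arcs interact. A cheap arc draws clients away from an expensive arc parallel to it, and an expensive arc deters clients from the arcs in series with it.

Bouhtou, Grigoriev, van Hoesel, van der Kraaij, Spieksma, and Uetz [5] studied the case in which the tariff arcs are bridges over a river. They observed that the problem is trivial with one bridge per client, and proved it APX-hard with two. We ask exactly how hard it is beyond this borderline, for bridges and for every other fixed kind of local interaction.

The answer has the same form in all cases. Give some arcs away for free, close some others, choose both sets at random, and price each remaining arc on its own. With the right probabilities, this policy comes arbitrarily close to the best constant guarantee of any polynomial time algorithm, unless P = NP.

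### 1.1. Model

There is a set $T$ of $m$ tariff arcs, and there are $n$ clients. Client $k$ has a demand $d_k$ and a list of *routes*. A route is a non-empty set $R\subseteq T$ with a fixed cost $c_{kR}\ge0$. The client also has a toll-free alternative of cost $u_k$, which we treat as an empty route with $c_{k\emptyset}=u_k$.

Given tariffs $\tau\ge0$, the client takes an option that minimizes $c_{kR}+\tau(R)$, where $\tau(R)=\sum_{a\in R}\tau_a$. She pays $\tau(R)$ per unit of demand, and ties are resolved in favor of the operator. We write $\Pi(\tau)$ for the total revenue and $\Pi^*$ for its optimum. An arc is *closed* by giving it a tariff above every $u_k$.

In the *network pricing problem* of Labbé, Marcotte, and Savard [14], the lists come from a common digraph. Here $u_k$ is the cost of a cheapest $(s_k,t_k)$-path without tariff arcs. The routes are the non-empty sets of tariff arcs of the $(s_k,t_k)$-paths with fixed cost at most $u_k$. The *river tariff pricing problem* (RTP) is the case in which every route is a single arc. Every instance with such lists comes from a digraph. We call an arc *usable* for a client if it lies in one of her routes.

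Suppose every client has at most $\Delta$ usable arcs, with $\Delta$ fixed. Then adequate lists can be computed from the digraph in polynomial time. For each set $S$ of at most $\Delta$ tariff arcs, find the least fixed cost of a path whose tariff arcs lie in $S$, and keep $S$ if every proper subset does strictly worse. Non-empty kept sets are routes. Every route contains a kept set of no greater fixed cost, so no payment changes.

Write $[\Delta]=\{1,\dots,\Delta\}$. A *pattern* is a non-empty family of non-empty subsets of $[\Delta]$. Let $\mathcal F$ be a non-empty set of patterns. An instance *follows* $\mathcal F$ if the usable arcs of each client can be mapped injectively into $[\Delta]$ so that her list becomes a subfamily of some $F\in\mathcal F$. Costs, demands, and the way in which different clients share arcs are unrestricted. Throughout, $\Delta\ge2$ and $\mathcal F$ are fixed.

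### 1.2. Applications

The pattern $\{\{1\},\dots,\{\Delta\}\}$ gives the RTP with at most $\Delta$ arcs per client. It describes the point-to-point markets of [5] when each client considers only a few quality levels. It is also the unit-demand envy-free pricing problem with unlimited supply [11], where each buyer values at most $\Delta$ products.

The patterns consisting of a single route give pricing for single-minded clients, also called hypergraph pricing. For $\Delta=2$ this is graph pricing [4].

The pattern of all non-empty sets of size at most $\ell$ covers networks in which a client has at most $\Delta$ usable arcs and pays at most $\ell$ tolls per trip. As $\ell$ grows from 1 to $\Delta$, this class passes from the river to general networks.

### 1.3. Related Work

Uniform tariffs give a $(1+\ln n)$-approximation for the RTP with unit demands [5]. Briest, Hoefer, and Krysta [6] obtain a logarithmic bound for general networks. APX-hardness of the RTP with two arcs per client is due to Bouhtou et al. [5] and Guruswami et al. [11]. We know of no stronger bound for that case.

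Balcan and Blum [4] introduced random partitioning, which gives a 4-approximation for graph pricing and an $O(\Delta)$-approximation for hypergraph pricing. Briest and Krysta [7] treat buyers who take the cheapest affordable product, a model studied by Aggarwal et al. [1]. For large $\Delta$, under standard complexity assumptions, both of these models are hard to approximate within $\Delta^{1/2-\varepsilon}$ [8] and even $\Delta^{1-\varepsilon}$ [9].

For graph pricing, Khandekar et al. [13] proved NP-hardness below $17/16$, and hardness below 2 under the Unique Games Conjecture. Lee [15] raised the conditional bound to the optimal value 4. His result is the closest to ours. To our knowledge, it is the only non-trivial threshold in this paper whose value was known, even conditionally. Under the same conjecture, Raghavendra [17] characterizes the thresholds of constraint satisfaction problems over a fixed finite domain by integrality gaps, without giving their values. A recent preprint [16] reports NP-hardness of the factor-two threshold for VERTEX COVER, which had also depended on the conjecture. Our proofs use neither the conjecture nor that work.

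Several of our ingredients are borrowed. The algorithm is that of [4] with a third state added. Price scales that grow geometrically along an ordering of the items appear in [13, 15]. Lemma 2 is a multiscale argument of the kind used for directed cuts in acyclic digraphs [2] and for ordering problems [12]. Decoding LABEL COVER from short lists is standard, see [10]. Section 2.3 uses the moment curve construction behind Wenger's graphs [19]. The main new ingredient is the system of marks in Lemma 1, which takes the place of the dictatorship test in [15].

### 1.4. Our Results

In Section 2, we associate a zero-sum game with $\mathcal F$ and denote its value by $\mathrm{val}(\mathcal F)$. In Section 2.1, we show that a constant ratio below $1/\mathrm{val}(\mathcal F)$ is NP-hard to achieve. In Section 2.2, we show that every ratio above it is achievable. For the RTP and for single-minded clients, with at most $\Delta$ arcs per client, the threshold equals $\Delta^\Delta/(\Delta-1)^{\Delta-1}$ and is attained.

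In Section 2.3, we embed hard instances in an acyclic digraph. This gives a closed formula for the threshold of network pricing with at most $\Delta$ usable arcs per client and at most $\ell$ per route, for all fixed $\Delta\ge2$ and $1\le\ell\le\Delta$.

In Section 3, we consider the all-service RTP. Bouhtou et al. [5] left a gap between hardness $n^{1/2-\varepsilon}$ and an $n$-approximation. A small change to their reduction shows that the exponent 1 is correct.

## 2. PRICING WITH FEW ARCS PER CLIENT: COMPLEXITY AND APPROXIMATION

We begin with the game. A *role* is a triple $\sigma=(F,R,r)$ with $F\in\mathcal F$, $R\in F$, and $r\in R$. It stands for a client from whom the operator wants to collect the tariff of arc $r$ on route $R$. The *rivals* of $\sigma$ are the routes $Q\in F$ with $r\notin Q$ and $Q\not\subseteq R$.

Give every element of $[\Delta]$ one of three states: *free*, *priced*, or *closed*. The role *succeeds* if $r$ is priced, all other elements of $R$ are free, and every rival contains a closed element. Let $\Phi_\sigma(z)$ be the probability of success when the states are drawn independently, with respective probabilities $z=(z_0,z_1,z_\infty)$. For a probability distribution $\mu$ on roles, define

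$$\mathrm{val}(\mu)=\max_z\ \mathbb E_{\sigma\sim\mu}\Phi_\sigma(z).$$

There are finitely many roles, and each $\Phi_\sigma$ is continuous on a compact set. Hence the minimax theorem gives

$$\mathrm{val}(\mathcal F):=\min_\mu \mathrm{val}(\mu)=\max_\nu\min_\sigma\ \mathbb E_{z\sim\nu}\Phi_\sigma(z),\tag{1}$$

where $\nu$ ranges over finitely supported distributions. The choice $z=(\frac13,\frac13,\frac13)$ shows that the value is positive.

### 2.1. Complexity

THEOREM 1: Fix a rational distribution $\mu$ on the roles of $\mathcal F$, and $\delta>0$ with $1/\delta$ integral and $\mathrm{val}(\mu)+8\Delta\delta<1$. Given an instance that follows $\mathcal F$ and a number $C>0$, it is NP-hard to distinguish between

$$\Pi^*\ge(1-2\Delta\delta)\,C\qquad\text{and}\qquad\Pi^*\le(\mathrm{val}(\mu)+6\Delta\delta)\,C.$$

This holds even if all demands are 1, all routes have fixed cost 0, and the $u_k$ are integers bounded by a constant.

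We reduce from LABEL COVER. An instance consists of a biregular bipartite graph with sides $X$ and $Y$, and a map $\pi_{xy}:[N]\to[N]$ for each edge $xy$. Labelings $f:X\to[N]$ and $g:Y\to[N]$ satisfy the edge if $\pi_{xy}(f(x))=g(y)$. We use the following consequence of the PCP theorem [3] and parallel repetition [18]; see [10] for biregularity. For every $\eta>0$ there is a constant $N$ such that it is NP-hard to distinguish *yes-instances*, where all edges can be satisfied, from *no-instances*, where no labelings satisfy more than an $\eta$ fraction. We take $\eta=\delta^5$.

The idea is as follows. Every arc can earn revenue from one of $N$ groups of clients, provided that the other arcs of those clients are sacrificed, that is, made free or closed. In a yes-instance, the groups can be chosen so that one small set of sacrificed arcs serves them all. In a no-instance, a set of sacrificed arcs is hardly more useful than a random set of the same size. Two lemmas prepare the construction.

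**Marks.** Choose a prime $P$ with $|Y|/\delta\le P\le2|Y|/\delta$. A *mark* is a triple $(y,t,s)\in Y\times[N]\times\{0,\infty\}$, and $s$ is its *type*. Let $\kappa$ be the least integer with $P^{\kappa-1}\ge2N|Y|$. Assign to the marks distinct vectors of $\mathbb F_P^\kappa$ with first coordinate 1.

Put $V=X\times\mathbb F_P^\kappa$, a set of polynomial size. An element $(x,\omega)\in V$ *carries* a mark if $\omega$ has inner product zero with the vector of that mark. Any two of these vectors are linearly independent. Therefore a uniform element of $V$ carries each mark with probability $1/P$, and these events are pairwise independent.

For $x\in X$, $t\in[N]$, and $s\in\{0,\infty\}$, define a distribution $H_{x,t,s}$ on $V$. Choose a uniform neighbor $y$ of $x$, and then a uniform element of $V$ among those that carry $(y,\pi_{xy}(t),s)$.

LEMMA 1: In a no-instance, every set $A\subseteq V$ of density $\alpha=|A|/|V|$ satisfies, for both types $s$,

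$$\mathbb E_{x\in X}\ \max_{t\in[N]}\big(H_{x,t,s}(A)-\alpha\big)^+\le3\delta.$$

PROOF: For a mark $M$, let $\alpha_M$ be the density of $A$ among the elements that carry $M$. The indicator functions of the marks, centered and scaled to variance 1, are orthonormal. Bessel's inequality for $1_A-\alpha$ gives

$$\sum_M\frac{(\alpha_M-\alpha)^2}{P-1}\le\alpha(1-\alpha)\le\frac14.$$

Call $M$ *heavy* if $\alpha_M>\alpha+\delta$. There are at most $P/(4\delta^2)\le|Y|/\delta^3$ heavy marks. Let $\Lambda(y)$ be the set of labels $t$ for which $(y,t,s)$ is heavy. At most a $\delta$ fraction of the vertices $y$ have $|\Lambda(y)|>\delta^{-4}$. By biregularity, they meet at most a $\delta$ fraction of the edges.

Let $f(x)$ be a label attaining the maximum in the lemma. Let $\beta$ be the fraction of edges $xy$ with $\pi_{xy}(f(x))\in\Lambda(y)$. Choose $g(y)$ uniformly from $\Lambda(y)$, or arbitrarily if that set is empty. The expected fraction of satisfied edges is at least $(\beta-\delta)\delta^4$. It is also at most $\delta^5$, so $\beta\le2\delta$.

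Finally, $H_{x,f(x),s}(A)$ is the average of $\alpha_M$ over the marks $M=(y,\pi_{xy}(f(x)),s)$, where $y$ ranges over the neighbors of $x$. The expectation in the lemma is therefore at most $\delta+\beta\le3\delta$. □

**Layers.** Put $B=N/\delta$ and $J=\delta^{-2}$. A *layer* is a string in $[\Delta]^J\times[B]$. We number the $L=\Delta^JB$ layers $0,\dots,L-1$ in lexicographic order.

A *random layer tuple* is drawn as follows. Choose $j\in\{0,\dots,J-1\}$ uniformly, and then a uniform string $w\in[\Delta]^j$. Independently for each $h\in[\Delta]$, choose $i_h$ uniformly among the layers that begin with the string $wh$. Then $i_1<\dots<i_\Delta$. The last symbol of each $i_h$ is uniform in $[B]$ and independent of all other choices.

LEMMA 2: Attach a probability vector $z^i\in\mathbb R^3$ to each layer $i$. Let $\bar z(w)$ be the average of these vectors over the layers that begin with $w$. For the random string $w$ above,

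$$\mathbb E\sum_{h=1}^\Delta\|\bar z(wh)-\bar z(w)\|_2\le\Delta\delta.$$

PROOF: Let $e_j$ be the mean of $\|\bar z(w)\|_2^2$ over $w\in[\Delta]^j$, so that $0\le e_j\le1$. The vector $\bar z(w)$ is the average of the vectors $\bar z(wh)$. Hence $e_{j+1}-e_j$ is the mean of $\|\bar z(wh)-\bar z(w)\|_2^2$ over $w\in[\Delta]^j$ and $h\in[\Delta]$. The average of these differences over $j$ is at most $1/J=\delta^2$. The Cauchy–Schwarz inequality completes the proof. □

PROOF OF THEOREM 1: The tariff arcs are the pairs $(i,v)$ of a layer $i$ and an element $v\in V$. Put $b_{i,t}=B^{iN+t}$ for $t\in[N]$. The *range* of layer $i$ is the interval $(B^{iN},B^{(i+1)N}]$. Different layers have disjoint ranges, and the range of layer $i$ is partitioned into the $N$ *windows* $(b_{i,t}/B,\ b_{i,t}]$.

In each role, renumber the elements so that $R=\{r,r+1,\dots,\Delta\}$. For each label $t\in[N]$, the following experiment produces a client.

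1. Independently draw a role $\sigma=(F,R,r)$ from $\mu$, a random layer tuple $(i_1,\dots,i_\Delta)$, and a uniform $v_r=(x,\omega)\in V$.
2. Independently for each $h\ne r$, draw $v_h$ from $H_{x,t,\infty}$ if $h<r$, and from $H_{x,t,0}$ if $h>r$.
3. Identify $h\in[\Delta]$ with the arc $a_h=(i_h,v_h)$. The client's routes are $R$ and the rivals of $\sigma$, all with fixed cost 0. Her toll-free alternative costs $u=b_{i_r,t}$.

The arcs $a_h$ lie in different layers, so they are distinct, and the client's list follows $F$.

The probabilities in all $N$ experiments have a common denominator $K$ of polynomial size. Let $U=B^{LN}$, which is a constant and a multiple of every $u$. For each $t$ and each outcome of probability $p$, create $pKU/u$ copies of the client, each with unit demand. With $C=KU$, we obtain

$$\frac{\Pi(\tau)}{C}=\sum_{t=1}^N\mathbb E_t\left[\frac{\text{payment}}{u}\right],\tag{2}$$

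where $\mathbb E_t$ refers to the experiment for label $t$. Step 1 has the same distribution for every $t$.

*Yes-instances.* Let $f$ and $g$ satisfy all edges, and call the marks $(y,g(y),s)$ *true*. Set the tariff of the arc $(i,v)$, where $v=(x,\omega)$, by the first rule that applies:

- If $v$ carries a true mark of type 0, the tariff is 0.
- If $v$ carries a true mark of type $\infty$, the arc is closed.
- Otherwise, the tariff is $b_{i,f(x)}$.

In (2), keep only the outcomes with $t=f(x)$, where $v_r=(x,\omega)$. Their probabilities, summed over $t$, total 1. In these outcomes, every $v_h$ with $h\ne r$ is drawn conditionally on carrying a true mark. So every $a_h$ with $h>r$ has tariff 0.

An arc $a_h$ with $h<r$ is closed unless $v_h$ also carries a true mark of type 0. By pairwise independence, this has probability at most $|Y|/P\le\delta$. The arc $a_r$ has tariff $u$, except with probability at most $2|Y|/P\le2\delta$. If no exception occurs, every rival contains a closed arc, and the client pays $u$ for route $R$. Thus $\Pi^*/C\ge1-(\Delta+1)\delta\ge1-2\Delta\delta$.

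*No-instances.* Fix arbitrary tariffs. Call an arc *low*, *middle*, or *high* according to whether its tariff lies below, in, or above the range of its own layer. Let $z^i=(z^i_0,z^i_1,z^i_\infty)$ be the respective fractions of the arcs in layer $i$. No payment exceeds $u$. We divide the outcomes in (2) into three cases.

*Case 1: The payment is at most $\Delta u/B$.* These outcomes contribute at most $N\Delta/B=\Delta\delta$.

*Case 2: Some $a_h$ with $h\neq r$ has its tariff in the range of layer $i_r$.* Condition on everything except the last symbol of $i_r$. This determines the arcs $a_h$ with $h\ne r$, and each of their tariffs lies in at most one range. So the case has probability at most $\Delta/B$ for each $t$, and it contributes at most $\Delta\delta$ in total.

*Case 3: Neither of the above holds.* The chosen route contains an arc with tariff in $(u/B,u]$. This window lies in the range of layer $i_r$, so the arc is $a_r$. The chosen route is therefore $R$. For $h>r$, the tariff of $a_h$ is at most $u\le B^{i_hN}$, so $a_h$ is low.

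Every rival costs at least as much as $R$. It thus contains an arc $a_h$, with $h\ne r$, whose tariff exceeds $u/B\ge B^{i_rN}$. This tariff is not in the range of layer $i_r$, so it lies above that range and exceeds $u$. It follows that $h<r$ and that $a_h$ is high. Hence Case 3 implies both of the following.

(a) The tariff of $a_r$ lies in the window $(b_{i_r,t}/B,\ b_{i_r,t}]$.

(b) All $a_h$ with $h>r$ are low, and every rival contains a high arc $a_h$ with $h<r$.

Fix the role and the layer tuple. Let $A_h$ be the set of $v\in V$ for which $(i_h,v)$ is low if $h>r$, and high if $h<r$. Let $\alpha_h$ be its density. Given $v_r=(x,\omega)$ and $t$, the events $v_h\in A_h$ are independent. Their probabilities are $\beta_h=H_{x,t,s_h}(A_h)$, where $s_h$ is the type used in Step 2.

Condition (b) is an increasing function of these events. Its probability $\Psi_\sigma(\beta)$ is therefore affine, non-decreasing, and 1-Lipschitz in each $\beta_h$. In particular,

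$$\Psi_\sigma(\beta)\le\Psi_\sigma(\alpha)+\sum_{h\ne r}(\beta_h-\alpha_h)^+.$$

For a given $v_r$, condition (a) holds for exactly one $t$ if $a_r$ is middle, and for none otherwise. Sum over $t$, average over $v_r$, and apply Lemma 1. For this role and layer tuple, the contribution of Case 3 is at most

$$z^{i_r}_1\,\Psi_\sigma(\alpha)+3\Delta\delta.\tag{3}$$

The first term of (3) is the probability that $\sigma$ succeeds when each element $h$ draws its state independently from $z^{i_h}$. It depends on one coordinate of each of these vectors, and it is affine and 1-Lipschitz in that coordinate.

Given the string $w$, the layers $i_h$ are independent. Averaging over them thus replaces each $z^{i_h}$ by $\bar z(wh)$, and the resulting value is at most

$$\Phi_\sigma(\bar z(w))+\sum_{h}\|\bar z(wh)-\bar z(w)\|_2.$$

The role is independent of $w$, so the expectation of the first term is at most $\mathrm{val}(\mu)$. By Lemma 2, the expectation of the sum is at most $\Delta\delta$. Case 3 therefore contributes at most $\mathrm{val}(\mu)+4\Delta\delta$. Adding the three cases gives $\Pi(\tau)/C\le\mathrm{val}(\mu)+6\Delta\delta$. □

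### 2.2. The Quality of Random Partitioning

A strategy of the other player in (1) gives an algorithm.

THEOREM 2: Fix a distribution $\nu$ on finitely many rational probability vectors $z$. For instances that follow $\mathcal F$, a deterministic polynomial time algorithm obtains revenue at least $\Pi^*\cdot\min_\sigma\mathbb E_{z\sim\nu}\Phi_\sigma(z)$.

PROOF: Suppose first that every tariff arc has been given a state. Free arcs get tariff 0, and arcs in the closed state are closed. Call a route *open* if it has no closed arc; the empty route is open. For a priced arc $a$ and a client $k$, let

$$v_{ka}=\min\{c_{kQ}: Q\text{ open},\ a\notin Q\}-\min\{c_{kR}: a\in R,\ R\setminus\{a\}\text{ free}\},$$

where a minimum over no routes is $+\infty$. Choose $\tau_a\ge0$ to maximize

$$\tau_a\sum_{k:\,v_{ka}\ge\tau_a}d_k,$$

and call the maximum $\Pi_a$. It suffices to try 0 and the positive values $v_{ka}$.

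We claim that the revenue is at least $\sum_a\Pi_a$. If $v_{ka}\ge\tau_a>0$, the route attaining the second minimum costs no more than any option that avoids $a$. This is true whatever the tariffs of the other priced arcs are. So some cheapest route contains $a$, and the client pays at least $\tau_a$.

Moreover, no client is counted for two priced arcs $a\neq b$ with positive tariffs. Otherwise, let $R_a$ and $R_b$ be the routes attaining the second minima. Since $R_b$ is open and avoids $a$, we have $c_{kR_a}<c_{kR_b}$. The reverse inequality holds by symmetry, a contradiction. This proves the claim.

Now draw $z$ from $\nu$, and draw the states $\Delta$-wise independently according to $z$. Let $\tau^*$ be any tariffs, let $R$ be the route that client $k$ takes under $\tau^*$, and let $a\in R$. Through the client's pattern, this defines a role $\sigma$. With probability at least $\mathbb E_\nu\Phi_\sigma(z)$, the arc $a$ is priced, the rest of $R$ is free, and every open option $Q$ of client $k$ that avoids $a$ is a subset of $R$. For such a $Q$, the optimality of $R$ under $\tau^*$ gives

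$$c_{kQ}-c_{kR}\ge\tau^*(R\setminus Q)\ge\tau^*_a.$$

So $v_{ka}\ge\tau_a^*$ in this event. Bound each $\Pi_a$ from below by trying the tariff $\tau_a^*$, and sum over arcs and clients. We obtain

$$\mathbb E\sum_a\Pi_a\ge\Pi(\tau^*)\cdot\min_\sigma\mathbb E_\nu\Phi_\sigma(z).$$

It remains to remove the randomness. For a prime $p$, take a field of characteristic $p$ with between $m$ and $pm$ elements. Evaluate a uniform polynomial of degree less than $\Delta$ at $m$ distinct points, and take one $\mathbb F_p$-coordinate of each value. This gives $\Delta$-wise independent uniform digits in $\mathbb F_p$. Do this independently for each prime factor, with multiplicity, of a common denominator of $z$. The combined digits determine states with the required distribution, on a sample space of polynomial size. The algorithm tries all sample points for all $z$ in the support of $\nu$. □

The two theorems meet at the value of the game.

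THEOREM 3: Let $\rho=1/\mathrm{val}(\mathcal F)$ and $\varepsilon>0$. Pricing for instances that follow $\mathcal F$ has a deterministic polynomial time $(\rho+\varepsilon)$-approximation algorithm. If $\rho-\varepsilon\ge1$, it has no polynomial time $(\rho-\varepsilon)$-approximation algorithm unless P = NP, even for unit demands.

PROOF: By continuity, both optima in (1) can be approached with rational data. Theorem 2 then gives the algorithm. For the lower bound, choose a rational $\mu$ close to optimal, and $\delta$ so small that $(1-2\Delta\delta)/(\rho-\varepsilon)>\mathrm{val}(\mu)+6\Delta\delta$. A $(\rho-\varepsilon)$-approximation algorithm would distinguish the two cases of Theorem 1. □

COROLLARY 1: Fix $\Delta\ge2$. The RTP with at most $\Delta$ arcs per client can be approximated in polynomial time within $\Delta^\Delta/(\Delta-1)^{\Delta-1}$, and within no smaller constant unless P = NP. The same holds for single-minded clients with bundles of size at most $\Delta$. For $\Delta=2$, both thresholds equal 4.

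PROOF: For the RTP, every role has $\Phi_\sigma(z)=z_1z_\infty^{\Delta-1}$. For single-minded clients, the roles have $\Phi_\sigma(z)=z_1z_0^{\,j}$ with $j\le\Delta-1$, and $j=\Delta-1$ gives the least value for every $z$. In both cases the maximum is $(\Delta-1)^{\Delta-1}/\Delta^\Delta$. It is attained at a rational point with $z_1=1/\Delta$, so Theorem 2 gives the ratio exactly. Theorem 3 gives the lower bound. □

In the hard RTP instances, each client values all her arcs equally, so she buys the cheapest one if she can afford it. The lower bound of Corollary 1 therefore also holds in the model of [1, 7].

### 2.3. From the River to General Networks

Routes with several arcs need not survive in a common digraph, because one client can use the connections built for another. The next proof prevents this by making the path between any two tariff arcs unique. We use the convention $0^0=1$.

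THEOREM 4: Fix $\Delta\ge2$ and $1\le\ell\le\Delta$, and put

$$\lambda=\min\Big\{\ell-1,\ \frac{\Delta-1}2\Big\},\qquad \rho(\Delta,\ell)=\frac{\Delta^\Delta}{\lambda^\lambda\,(\Delta-1-\lambda)^{\Delta-1-\lambda}}.$$

Consider network pricing with at most $\Delta$ usable arcs per client and at most $\ell$ arcs per route. It can be approximated in polynomial time within $\rho(\Delta,\ell)$. Unless P = NP, no smaller constant is possible, even for acyclic digraphs and unit demands.

PROOF: Use the pattern of all non-empty sets of size at most $\ell$. A role with $|R|=j+1$ has

$$\Phi_\sigma(z)=z_0^{\,j}\,z_1\,z_\infty^{\Delta-1-j},\qquad0\le j\le\ell-1.\tag{4}$$

Take $z=(\lambda,1,\Delta-1-\lambda)/\Delta$. Either $z_0=z_\infty$, or else $z_0<z_\infty$ and $j\le\lambda$. In both cases (4) is at least $1/\rho(\Delta,\ell)$, and Theorem 2 gives the algorithm.

For the lower bound, let $\sigma_j$ be the role with $r=\Delta-j$ whose pattern consists of $R=\{r,\dots,\Delta\}$ and the singletons $\{h\}$ with $h<r$. It also satisfies (4). If $\lambda$ is an integer, let $\mu$ be concentrated on $\sigma_\lambda$. The weighted arithmetic–geometric mean inequality gives $\mathrm{val}(\mu)=1/\rho(\Delta,\ell)$.

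Otherwise, $\lambda=(\Delta-1)/2$ and $\lambda+\frac12\le\ell-1$. Let $\mu$ be uniform on $\sigma_{\lambda-1/2}$ and $\sigma_{\lambda+1/2}$. Then

$$\mathbb E_\mu\Phi_\sigma(z)=z_1(z_0z_\infty)^{\lambda-1/2}\,\frac{z_0+z_\infty}2\le z_1\Big(\frac{1-z_1}2\Big)^{\Delta-1}\le\frac1{\rho(\Delta,\ell)}.$$

Take the instance constructed in Theorem 1 for this $\mu$, with $m$ tariff arcs. We turn it into a network.

*The network.* Let $W=2LN(U+2)^\Delta/\delta$, a constant, and choose a prime $q$ with $2m^2W<q\le4m^2W$. For all tariff arcs $a,b$ with $a$ in a lower layer than $b$, choose two sets $S_{ab},S'_{ab}\subseteq\mathbb F_q$ of size $W$, with all these sets pairwise disjoint. A *step* of such a set is a vector

$$\theta\cdot(1,p,p^2,\dots,p^{2L-1})\in\mathbb F_q^{2L},$$

where $\theta\ne0$ and the *slope* $p$ belongs to the set. By the Vandermonde determinant, up to $2L$ steps with distinct slopes are linearly independent.

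The network has node-disjoint tariff arcs $(a,\gamma)$, one for each old arc $a$ and each *tag* $\gamma\in\mathbb F_q^{2L}$. An arc of cost 0 joins the head of $(a,\gamma)$ to the tail of $(b,\gamma')$ whenever $a$ is in a lower layer than $b$ and $\gamma'-\gamma$ is a step of $S_{ab}$.

Consider an old client with arcs $a_1,\dots,a_\Delta$. Draw $\gamma_1$ uniformly. Obtain $\gamma_{h+1}$ from $\gamma_h$ by adding an independent uniform step, taken from $S'_{a_ha_{h+1}}$ if $h<r$ and from $S_{a_ha_{h+1}}$ if $h\ge r$. Replace the old client by one new client for each of these equally likely outcomes. Their number is the same for all old clients, and we multiply $C$ by it.

Each new client has her own source and sink, joined by an arc of cost $u$. Arcs of cost 0 lead from her source to the tails of $(a_h,\gamma_h)$ for $h\le r$. Further arcs of cost 0 lead to her sink from the heads of $(a_h,\gamma_h)$ for $h<r$ and for $h=\Delta$. The digraph is acyclic. It has polynomial size, because $L$ is a constant.

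*The routes.* Suppose a path of this client has first tariff arc $(a_h,\gamma_h)$ and last tariff arc $(a_{h'},\gamma_{h'})$. Layers increase along the path, so $h\le h'$. If $h=h'$, the path is one of the intended single-arc routes.

If $h<h'$, the path writes $\gamma_{h'}-\gamma_h$ as a sum of fewer than $L$ steps with distinct slopes. The client's own sequence of tags gives another such sum. By linear independence, the two sums consist of the same steps. The path uses no slope from a set $S'_{ab}$, so $h=r$, and hence $h'=\Delta$. Each slope determines its pair of old arcs, so the path traverses exactly $(a_r,\gamma_r),\dots,(a_\Delta,\gamma_\Delta)$. The client thus has precisely the intended routes, and the bounds $\Delta$ and $\ell$ hold.

*The revenue.* Tariffs that ignore the tags reproduce the value of (2). So the bound for yes-instances is unchanged.

In a no-instance, take any tariffs $\tau$ and replace them by $\tau'=\min\{\lfloor\tau\rfloor,U+1\}$. Each payment drops by at most $\Delta$. Since $u\ge B$, the ratio $\Pi/C$ drops by at most $N\Delta/B=\Delta\delta$.

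Adding a uniform step defines an averaging operator on the functions on $\mathbb F_q^{2L}$, and the additive characters form an orthonormal basis of eigenfunctions. A non-trivial character corresponds to a non-zero polynomial in $p$ of degree less than $2L$. Its average over $\theta\neq0$ is 1 if $p$ is a root, and $-1/(q-1)$ otherwise. So its eigenvalue has modulus at most $2L/W$.

Every $\gamma_h$ is uniform. For functions $\varphi_h$ with values in $[0,1]$, the conditional expectation of $\varphi_h(\gamma_h)$ given the earlier tags is therefore within $2L/W$ of $\mathbb E\varphi_h$ in root mean square. Removing the factors one at a time, starting with the last, we get

$$\Big|\mathbb E\prod_h\varphi_h(\gamma_h)-\prod_h\mathbb E\varphi_h\Big|\le\frac{2\Delta L}{W}.$$

Apply this to the indicators that $\tau'(a_h,\gamma_h)$ takes prescribed values. There are $(U+2)^\Delta$ tuples of values. Replacing the tags of each client by independent uniform tags thus changes $\Pi(\tau')/C$ by at most $N(U+2)^\Delta\cdot2\Delta L/W=\Delta\delta$.

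With independent tags, this quantity is the expectation of (2) in the old instance, where each old arc $a$ receives the tariff $\tau'(a,\gamma_a)$ for an independent uniform tag $\gamma_a$. By the proof of Theorem 1, it is at most $\mathrm{val}(\mu)+6\Delta\delta$. Altogether, $\Pi(\tau)/C\le1/\rho(\Delta,\ell)+8\Delta\delta$. Since $\delta$ can be arbitrarily small, the theorem follows. □

### 2.4. Discussion

The table lists the first values of $\rho(\Delta,\ell)$. On the river, the threshold is asymptotic to $e\Delta$. Without a bound on the number of tolls per trip, it is exactly $2^{\Delta-1}$ times as large. This factor measures what the river assumption of [5] is worth when clients have few choices.

| | $\ell=1$ | $\ell=2$ | $\ell=\Delta$ |
|---|---|---|---|
| $\Delta=2$ | 4 | 8 | 8 |
| $\Delta=3$ | 27/4 | 27 | 27 |
| $\Delta=4$ | 256/27 | 64 | 2048/27 |
| $\Delta=5$ | 3125/256 | 3125/27 | 3125/16 |

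Theorem 3 also sharpens the borderline found in [5]. If every pattern involves only one arc, the arcs can be priced separately and the problem is easy. Otherwise, some pattern contains a route with at least two arcs, or two single-arc routes. Some role then has $\Phi_\sigma\le z_1z_0$ or $\Phi_\sigma\le z_1z_\infty$, so the threshold is at least 4. No set of patterns has a threshold strictly between 1 and 4.

The hard instances use a range of prices that is constant but very large. Our results do not give the threshold for a prescribed small range, such as the costs 0, 1, and 2 used in [5]. Nor do they cover negative tariffs, or global restrictions on the network such as planarity.

## 3. ALL-SERVICE RIVER TARIFF PRICING

In the all-service RTP, tariffs are feasible only if every client is willing to use some tariff arc. Bouhtou et al. [5] proved hardness of approximation within $O(m^{1-\varepsilon})$ and $O(n^{1/2-\varepsilon})$, and gave an $n$-approximation algorithm. We modify their reduction by letting the profitable clients correspond to tuples of vertices.

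THEOREM 5: Fix $\Delta\ge2$ and $\varepsilon>0$. Unless P = NP, the all-service RTP with unit demands and at most $\Delta$ arcs per client has no polynomial time approximation algorithm with ratio $O(n^{1-\varepsilon})$ or $O(m^{\Delta-\varepsilon})$.

PROOF: Let $G$ be a graph with $m$ vertices, edge set $E$, and independence number $\alpha$. Introduce one tariff arc for each vertex, and put $n=|E|+m^\Delta\le2m^\Delta$. For each edge, create a client with $u_k=1$ who can use the arcs of its two ends. For each ordered $\Delta$-tuple of vertices, with repetition allowed, create a client with $u_k=n$ who can use the arcs of the tuple. All routes have fixed cost 0.

Charging $n$ on a maximum independent set and 1 elsewhere serves every client and earns at least $n\alpha^\Delta$. Conversely, under any feasible tariffs, the vertices with tariff above 1 form an independent set $I$. Only the clients of tuples inside $I$ can pay more than 1, so the revenue is at most $n(|I|^\Delta+1)$.

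An algorithm with ratio $\beta$ therefore yields an independent set of size $\max\{|I|,1\}\ge\alpha/(2\beta)^{1/\Delta}$. Either of the stated ratios would approximate INDEPENDENT SET within $O(m^{1-\varepsilon/\Delta})$. By Zuckerman [20], approximating that problem within $m^{1-\varepsilon'}$ is NP-hard for every $\varepsilon'>0$. □
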